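\documentclass[12pt]{article}
\usepackage{natbib,fullpage,amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{\sc Definition}
\newtheorem{remark}{\sc Remark}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{example}{\sc Example}
\def\ci{\perp\!\!\!\perp}
\def\nci{\not\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}

\begin{document}

\title{Identifying conditional DAG models without causal sufficiency or faithfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a conditional DAG, each primary variable is paired with a secondary variable that is known to cause it. Oates, Smith and Mukherjee showed that the graph on the primary variables is identifiable if there is no hidden confounding and a faithfulness condition holds. We allow hidden confounding and keep the model nonparametric. Each primary variable is a continuous function of its parents, its secondary variable and a scalar disturbance, in which it is increasing. The disturbances may have any joint law of full support. Under a weakened form of faithfulness, we give a necessary and sufficient condition for the graph and mechanisms to be identifiable. Two or three values per secondary variable can satisfy it. When the secondary variables act separably, for example additively or multiplicatively, faithfulness can be dropped altogether and the pairing need not be known. Given the pairing and separable secondary variables of full range, the restriction to scalar disturbances can also be dropped. For scalar disturbances we give a strongly consistent score-based estimator.

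\medskip\noindent
{\it Keywords:} graphical models, causal inference, hidden confounding, instrumental variables
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a causal graph on primary variables $(Y_j)_{j\in V}$ when each $Y_j$ has an observed cause $X_j$ that acts directly on no other primary variable. \citet{Oates} introduced conditional DAGs (CDAGs) for this setting. Their main theorem states that the graph can be identified from the joint distribution of $(X,Y)$, even if the secondary variables $X_j$ are dependent. It assumes \emph{causal sufficiency}, meaning that nothing except $X$ confounds the primary variables, and \emph{partial faithfulness}, meaning that certain dependencies permitted by the graph do occur.

Causal sufficiency is hard to defend in the molecular studies that motivate CDAGs. If the $Y_j$ are protein levels and the $X_j$ the matching transcripts, one unmeasured regulator of two proteins violates it. Consider the chain $Y_1\to Y_2\to Y_3$ with a hidden common cause of $Y_2$ and $Y_3$. Typically $X_1$ and $Y_3$ are then dependent whether or not we condition on $Y_2$, so the independence criterion of \citet{Oates} reports a false edge $Y_1\to Y_3$.

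We prove three identifiability theorems that permit hidden confounding and assume no parametric form.
\begin{enumerate}[(a)]
\item For scalar disturbances with arbitrary dependence, and under a condition weaker than partial faithfulness, Theorem \ref{main} says exactly when the model is identifiable. The requirement is that each secondary variable concerned be \emph{rich}: no non-constant continuous function of the disturbance of $Y_k$ can be computed from $Y_k$ and its parents without knowing $X_k$.
\item For separable mechanisms, Theorem \ref{sep} removes faithfulness as well. For instance, every acyclic system $Y_j=X_j+m_j(Y_{\pa(j)},\epsilon_j)$ in our class is identifiable if $X$ ranges over $\{0,1,\sqrt2\}^p$. There is no exceptional set of mechanisms or disturbance laws. The statement is false for $\{0,1,2\}^p$.
\item For separable mechanisms and secondary variables of full range, Theorem \ref{free} allows a hidden variable of any dimension that acts on all primary variables without monotonicity.
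\end{enumerate}
Unlike \citet{Oates}, we require throughout that the primary variables range over the real line and that the support of $X$ be a product set. For positive continuous densities, their identifiability result follows from our argument (Remark \ref{recover}).

Later work on instrument-based discovery has allowed confounding by restricting the relations among the primary variables. These are linear in \citet{Chen18}, \citet{Chen24}, \citet{Zou25,Zou26} and \citet{Ni}, and generalised linear in \citet{Wang}. The closest result is that of \citet{Zou25}. It permits nonlinear effects of $X$ on $Y$, but assumes linear effects among the $Y_j$, additive errors, independent secondary variables and a faithfulness condition. Those authors name dependent secondary variables and nonlinear confounded models as open directions, and we treat both. Several of these papers tolerate invalid instruments, which we do not. Without instruments, \citet{Li24} identify nonlinear confounded models that have Gaussian errors and sublinear growth. \citet{Mazaheri} weaken faithfulness by using hard interventions.

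Our methods owe most to econometrics. \citet{Chesher} and \citet{Imbens} study monotone triangular systems. \citet{Torgovitsky} and \citet{DF} showed that a discrete instrument can identify a nonseparable outcome equation, by following the orbits of quantile-matching maps; see \citet{Gunsilius} for a multivariate version. We use their idea in defining richness. All of this work takes the causal order as given, whereas we must compare models with different orders. \citet{Matzkin} and \citet{Berry} need no order and allow feedback, but they use continuous instruments and smooth densities, together with rank or support conditions. Theorems \ref{main} and \ref{sep} need no derivatives, densities or moments.

Section \ref{methods} defines the model, proves the identifiability theorems and constructs a consistent score. Section \ref{results} tests the assumptions on three examples.

\section{Methodology}\label{methods}

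\subsection{A structural framework for confounded CDAGs}

Let $V=\{1,\dots,p\}$. The vector $X$ has support $\X=\prod_j\X_j$, with each $\X_j\subseteq\R$ closed. Its law is otherwise arbitrary. In a DAG on $V$, $\pa(j)$ denotes the parents of $j$ and $\an(j)$ its ancestors, including $j$. A set is \emph{ancestral} if it contains the parents of its members. We write $y_{-j}$ for $(y_i)_{i\ne j}$.

\begin{definition}[Monotone CDAG]\label{model}
A \emph{monotone CDAG} $M$ is a system
\begin{equation}\label{sem}
Y_j=f_j(Y_{-j},X_j,\epsilon_j),\qquad j\in V,
\end{equation}
with the following properties.
\begin{enumerate}[(i)]
\item Each $f_j$ is continuous, and $f_j(u,\xi,\cdot)$ is an increasing bijection of $\R$ for all $u\in\R^{p-1}$ and $\xi\in\X_j$.
\item The graph $G$, which has $i\to j$ exactly when $f_j$ depends on $y_i$, is acyclic.
\item The vector $\epsilon$ is independent of $X$ and its law has support $\R^p$.
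\end{enumerate}
\end{definition}

Dependence among the $\epsilon_j$ represents hidden confounding. Define the \emph{residual} $r_j(y,\xi)$ to be the solution $e$ of $y_j=f_j(y_{-j},\xi,e)$. It is continuous, it is an increasing bijection in $y_j$, and for $i\neq j$ it depends on $y_i$ exactly when $i\in\pa(j)$. Put $r_x(y)=(r_j(y,x_j))_{j\in V}$. Solving (\ref{sem}) recursively shows that $r_x$ is a homeomorphism of $\R^p$. If $R$ is ancestral, the coordinates in $R$ likewise form a homeomorphism $r^R_x$ of $\R^R$, which involves only $x_R$.

Let $\PP_x$ be the law of $r_x^{-1}(\epsilon)$. It has full support and is a weakly continuous version of the law of $Y$ given $X=x$. Hence the law of $(X,Y)$ determines $\PP_x$ for every $x\in\X$.

\begin{remark}\label{embed}
A causally sufficient CDAG with positive continuous conditional densities is a monotone CDAG. To see this, let $r_j$ be the conditional distribution function of $Y_j$ given $(Y_{\pa(j)},X_j)$, followed by the standard normal quantile function. Then $\epsilon\sim N(0,I)$. Definition \ref{model} enlarges this class by freeing the law of $\epsilon$.
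\end{remark}

\begin{definition}[Identifiability]
Models $M$ and $M'$ are \emph{equivalent} if they give the same law of $(X,Y)$. We call $M$ \emph{identifiable} in a class if every equivalent $M'$ in that class satisfies $r'_j=\varphi_j\circ r_j$ for increasing homeomorphisms $\varphi_1,\dots,\varphi_p$ of $\R$.
\end{definition}

Such an $M'$ differs from $M$ only in the scales on which the disturbances are recorded. It has the same graph and the same distributions under every intervention. Primes will always indicate the mechanisms, disturbances and graph of $M'$.

Call a continuous map $T:\R^d\to\R^d$ \emph{triangular}, for a given order of the coordinates, if each $T_k$ depends only on $y_k$ and earlier coordinates and is an increasing bijection in $y_k$. For a fixed order these maps form a group. The map $r_x$ is triangular for every topological order of $G$. We need a form of the uniqueness of the Knothe--Rosenblatt rearrangement \citep{Bogachev}, a property that \citet{Xi} used to identify generative models.

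\begin{lemma}[Uniqueness]\label{KR}
Let $\mu$ be a probability measure with support $\R^d$. If two maps are triangular for the same order and send $\mu$ to the same law, then they are equal.
\end{lemma}
\begin{proof}
By the group property it is enough to show that a triangular $T$ preserving $\mu$ is the identity. Suppose that $T_i(y)=y_i$ for $i<k$ and that $T_k(u_0,t)>t$ for some $u_0\in\R^{k-1}$ and $t\in\R$. There are $\delta>0$ and an open set $B\ni u_0$ with $T_k(u,t)>t+\delta$ for $u\in B$. For $Y\sim\mu$,
\[
\PP(Y_{<k}\in B,\,Y_k\le t+\delta)=\PP(Y_{<k}\in B,\,T_k(Y)\le t+\delta)\le \PP(Y_{<k}\in B,\,Y_k<t).
\]
So the event $\{Y_{<k}\in B,\ t<Y_k<t+\delta\}$ is null, contrary to full support. The case $T_k(u_0,t)<t$ is symmetric. Induction on $k$ completes the proof.
\end{proof}

\subsection{Richness and weak faithfulness}

\begin{definition}[Richness]
Fix $k\in V$ and a value $u$ of $y_{-k}$. A continuous $\chi:\R\to\R$ is \emph{invariant at $u$} if, for some function $\psi$,
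\begin{equation}\label{inv}
\chi(f_k(u,\xi,e))=\psi(e)\qquad\text{for all }\xi\in\X_k,\ e\in\R .
\end{equation}
We then say that $\psi$ is \emph{exposed at $u$}. The variable $X_k$ is \emph{rich} if a function exposed at every $u$ must be constant. It is \emph{uniformly rich} if a function exposed at any one $u$ must be constant.
\end{definition}

Equivalently, a continuous $\psi$ is exposed at $u$ if $\psi(r_k(y,\xi))$ is free of $\xi$ whenever $y_{-k}=u$. In (\ref{inv}), $\chi$ is constant exactly when $\psi$ is. Parts (i)--(iii) of the next lemma are versions of the conditions used for a single treatment by \citet{DF} and \citet{Torgovitsky}. Part (iv) uses variation in the parents.

\begin{lemma}[Criteria for richness]\label{rich}\leavevmode
\begin{enumerate}[(i)]
\item Let $f_k=\ell(h(\xi)+m(u,e))$, with $\ell$ an increasing homeomorphism of $\R$. Then $X_k$ is uniformly rich if and only if $h(\X_k)$ lies in no progression $c+\lambda\mathbb{Z}$, $\lambda>0$.
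\item Suppose that for each $u$ there are $\xi,\xi'$ such that $f_k(u,\xi,\cdot)$ and $f_k(u,\xi',\cdot)$ agree at one or more points, and at no more than countably many. Then $X_k$ is uniformly rich.
\item If $f_k$ is strictly monotone in $\xi$ on an open interval contained in $\X_k$, then $X_k$ is uniformly rich.
\item If $f_k=m(u,\xi)+e$ and some difference $m(u,\xi)-m(u,\xi')$ is non-constant in $u$, then $X_k$ is rich.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A function $\chi$ is invariant exactly when every $h(\xi)-h(\xi')$ is a period of $\chi\circ\ell$. If these differences generate a dense subgroup of $\R$, then $\chi$ is constant. Otherwise they lie in some $\lambda\mathbb Z$, and $\sin(2\pi\ell^{-1}(\cdot)/\lambda)$ is invariant.

(ii) The increasing homeomorphism $\tau=f_k(u,\xi',\cdot)\circ f_k(u,\xi,\cdot)^{-1}$ has a non-empty countable set of fixed points, and an invariant $\chi$ satisfies $\chi\circ\tau=\chi$. The forward and backward orbits of a point are monotone in opposite directions and cannot cross a fixed point. One of them therefore converges to a fixed point. So $\chi$ has countable range and, being continuous, is constant.

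(iii) Fix $\xi_0$ in the interval. Each real number equals $f_k(u,\xi_0,e)$ for some $e$, and is interior to $\{f_k(u,\xi,e):\xi\in\X_k\}$. An invariant $\chi$ is thus locally constant.

(iv) A function exposed at every $u$ has all the values of $m(u,\xi)-m(u,\xi')$ as periods. These fill a non-degenerate interval.
\end{proof}

An edge $i\to k$ is \emph{unmediated} if it is the only directed path from $i$ to $k$. The unmediated edges are determined by the ancestral relation. The following condition is a distributional analogue of Assumption 1B of \citet{Li23} and Assumption 2 of \citet{Zou25}.

\begin{definition}[Weak faithfulness]
A monotone CDAG is \emph{weakly faithful} if, for each unmediated edge $i\to k$, there are $x,x'\in\X$ that differ only in coordinate $i$ and such that $Y_{\an(k)\setminus\{i\}}$ has different laws under $\PP_x$ and $\PP_{x'}$.
\end{definition}

Nothing is asked of the other edges. By comparison, the partial faithfulness of \citet{Oates} implies that
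\begin{equation}\label{pf}
X_i\nci Y_k\mid X_k,Y_C\qquad\text{for every edge } i\to k\text{ and every }C\subseteq V\setminus\{i,k\},
\end{equation}
since these conditioning sets never block the path $X_i\to Y_i\to Y_k$.

\begin{lemma}[Criteria for weak faithfulness]\label{wf}\leavevmode
\begin{enumerate}[(i)]
\item If the $\epsilon_j$ are independent and (\ref{pf}) holds, then $M$ is weakly faithful.
\item Fix mechanisms for which every $X_i$ is uniformly rich. Among disturbance laws of full support, those giving weak faithfulness form an open dense set in total variation.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $i\to k$ be unmediated and put $C=\an(k)\setminus\{i,k\}$. Then $C$ is ancestral, $\pa(i)\subseteq C$ and $\pa(k)\subseteq C\cup\{i\}$.

(i) The variable $Y_k$ is a continuous function of $(Y_C,X_i,X_k,\epsilon_i,\epsilon_k)$, and $(\epsilon_i,\epsilon_k)$ is independent of $(X,Y_C)$. Its law given $(X,Y_C)$ is therefore a weakly continuous kernel $K(y_C,x_i,x_k)$. Suppose that the law of $(Y_C,Y_k)$ under $\PP_x$ is free of $x_i$. By continuity and the full support of $Y_C$, so is $K$. Hence $X_i\ci Y_k\mid X_k,Y_C$, contradicting (\ref{pf}).

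(ii) Choose $y_C,x_k,e_k$ so that $\chi(y_i)=f_k(y_C,y_i,x_k,e_k)$ is non-constant. By uniform richness there are $e_i,x_i,x_i'$ with $\chi(f_i(y_C,x_i,e_i))\ne\chi(f_i(y_C,x'_i,e_i))$. Complete these to points $x,x'$ differing only at $i$, and to a vector $e$ with $e_C=r_x^C(y_C)$. For a disturbance law $\mu$, let $L(\mu)$ be the difference between the laws of $(Y_C,Y_k)$ at $x$ and at $x'$. Then $L$ is linear and $L(\delta_e)\neq0$. If $L(\mu)=0$, it follows that $L((1-t)\mu+t\delta_e)\ne0$ for $0<t<1$. So the requirement for this edge holds on a dense set. That set is open, because $L$ is continuous for every pair $x,x'$. Now intersect over the finitely many edges.
\end{proof}

\subsection{Identifiability without causal sufficiency}

We first obtain a causal order by removing sinks, as in the peeling method of \citet{Li23}.

\begin{lemma}[Order]\label{order}
Let $M$ be weakly faithful and let $M'$ be equivalent to it. Then every topological order of $G'$ is a topological order of $G$.
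\end{lemma}
\begin{proof}
Label $V$ according to a topological order of $G'$. We show by downward induction that each $R=\{1,\dots,j\}$ is ancestral in $G$. This is clear for $j=p$. Suppose it holds for $R$, and that $j$ has a $G$-child in $R$. Let $k$ be the first such child in a topological order of $G$. Since $\an(k)\subseteq R$, the edge $j\to k$ is unmediated. But $R\setminus\{j\}$ is ancestral in $G'$, so the law of $Y_{R\setminus\{j\}}$ under $\PP_x$ is free of $x_j$. This contradicts weak faithfulness. Thus $j$ has no $G$-child in $R$, and $R\setminus\{j\}$ is ancestral in $G$.
\end{proof}

Under confounding, an order does not by itself determine the parents. Richness supplies this step.

\begin{lemma}[Mechanisms]\label{mech}
Let $M$ and $M'$ be equivalent and share a topological order. Suppose that $X_k$ is rich in $M$ for every $k$ preceding $j$. Then $r'_j=\varphi_j\circ r_j$ for an increasing homeomorphism $\varphi_j$.
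\end{lemma}
\begin{proof}
Let the order be $1,\dots,p$. Each map $r'_x\circ r_x^{-1}$ is triangular and sends the law of $\epsilon$ to that of $\epsilon'$. By Lemma \ref{KR} these maps all equal a single map $\Phi$. Thus
\begin{equation}\label{Phi}
r'_j(y,x_j)=\Phi_j\big(r_1(y,x_1),\dots,r_j(y,x_j)\big)\qquad\text{for all }y\in\R^p,\ x\in\X.
\end{equation}
We eliminate the first $j-1$ arguments of $\Phi_j$ in turn. Let $k<j$ and suppose that $\Phi_j$ depends only on $e_k,\dots,e_j$. Fix $e_{k+1},\dots,e_j$ and put $\psi(e)=\Phi_j(e,e_{k+1},\dots,e_j)$.

Take any $y_1,\dots,y_k$ and any $x_{-k}$. Choose $y_{k+1},\dots,y_j$ recursively so that $r_l(y,x_l)=e_l$ for $k<l\le j$. These choices do not involve $x_k$. By (\ref{Phi}),
\[
\psi(r_k(y,x_k))=r'_j(y,x_j)\qquad\text{for all }x_k\in\X_k .
\]
The right side is free of $x_k$. As $r_k$ involves only $y_1,\dots,y_k$, which were arbitrary, $\psi$ is exposed at every $u$ and hence constant. Since $e_{k+1},\dots,e_j$ were also arbitrary, $\Phi_j$ is free of $e_k$. After $j-1$ steps it is a function $\varphi_j$ of $e_j$ alone.
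\end{proof}

Conversely, an exposed function lets us trade confounding for a direct effect.

\begin{lemma}[Exchange]\label{exchange}
Suppose that $X_k$ is not rich in $M$ and that $j\notin\an(k)$. Then there is an equivalent monotone CDAG $M'$ such that
\begin{enumerate}[(i)]
\item $G'$ contains $G$ and the edge $k\to j$, and all new edges run from $\an(k)$ to $j$;
\item some intervention on $Y_{-j}$ gives $Y_j$ different laws, given $X$, in $M$ and $M'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\psi$ be non-constant and exposed at every $u$. Then $w(y)=\psi(r_k(y,\xi))$ is free of $\xi$. It is continuous, is non-constant in $y_k$, and involves only $y_{\an(k)}$. For $c\neq0$ put
\[
f'_j(u,\xi,e)=f_j(u,\xi,e-c\,w(u)),\qquad \epsilon'_j=\epsilon_j+c\,\psi(\epsilon_k),
\]
and leave everything else unchanged. Since $w(Y)=\psi(\epsilon_k)$, the same $Y$ solves the new equations. The vector $\epsilon'$ is a homeomorphic image of $\epsilon$, so it has full support and is independent of $X$. New edges run from $\an(k)$ to $j$, and they create no cycle because $j\notin\an(k)$.

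We have $r'_j=r_j+cw$. If $r_j$ or $w$ depends on $y_i$, then $r'_j$ does so for all but at most one $c$. Avoiding finitely many values of $c$ therefore gives (i). If (ii) failed, $\epsilon'_j-c\,w(u)$ would have the law of $\epsilon_j$ for every $u$. This is impossible, since $w$ is non-constant and no probability law is invariant under a non-zero translation.
\end{proof}

\begin{theorem}[Identifiability]\label{main}
Let $M$ be a weakly faithful monotone CDAG.
\begin{enumerate}[(i)]
\item $M$ is identifiable among weakly faithful monotone CDAGs if and only if $X_k$ is rich for every $k$ that has a child.
\item $M$ is identifiable among all monotone CDAGs if and only if $X_k$ is rich for every $k$ with $\an(k)\ne V$.
\end{enumerate}
If some $X_k$ is not rich and $k$ has a proper descendant that is not its child, then not even the graph is identifiable, in either class.
\end{theorem}
\begin{proof}
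(i) Assume the richness condition, and let $M'$ be equivalent and weakly faithful. Lemma \ref{order}, applied in both directions, shows that $G$ and $G'$ have the same topological orders. Given $j$, choose one in which only ancestors of $j$ precede $j$. Each of these has a child, so Lemma \ref{mech} applies.

Conversely, suppose that $X_k$ is not rich and let $j$ be a proper descendant of $k$. The model $M'$ of Lemma \ref{exchange} has the same ancestral relation and the same law as $M$, so it is weakly faithful. Its intervention distributions differ, so $M$ is not identifiable. If $j$ is not a child of $k$ then also $G'\neq G$, which proves the last assertion.

(ii) Assume the richness condition and let $M'$ be equivalent. Lemma \ref{order} gives a common order. If $k$ precedes $j$, then $j\notin\an(k)$, so $X_k$ is rich. Lemma \ref{mech} therefore applies to every $j$. The converse is Lemma \ref{exchange}.
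\end{proof}

\begin{remark}\label{recover}
Richness is needed only because of confounding. Suppose that $M$ and $M'$ are equivalent and causally sufficient, written as in Remark \ref{embed}, and that $M$ is partially faithful. Lemmas \ref{wf} and \ref{order} give a common order. Both $r_x$ and $r'_x$ send $\PP_x$ to $N(0,I)$, so they are equal by Lemma \ref{KR}. This recovers Theorem 1(ii) of \citet{Oates} in our setting.
\end{remark}

\subsection{Identifiability without faithfulness}

In many systems the secondary variable acts on a quantity that the other causes have already fixed. A protein level, for example, may be modelled as the transcript level times a rate factor that depends on other proteins and on hidden regulators. On the log scale this has the following form, with $g_j(\xi,z)=\xi+z$.

\begin{definition}[Separability]
A monotone CDAG is \emph{separable} if
\[
f_j(u,\xi,e)=g_j(\xi,m_j(u,e)),\qquad j\in V,
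\]
where $g_j$ and $m_j$ are continuous and are increasing bijections of $\R$ in their last arguments. The \emph{outer map} $g_j$ is \emph{rich} if the only continuous $\chi$ for which $\chi(g_j(\xi,z))$ is free of $\xi$, for every $z$, are the constants.
\end{definition}

Thus $g_j$ is rich exactly when $X_j$ is uniformly rich. The next proof rests on the fact that changing the secondary variable of a sink transforms one coordinate by a function of that coordinate alone. Such a map is triangular for \emph{every} order, so Lemma \ref{KR} applies to a competing model whatever its graph.

\begin{theorem}[Identifiability of separable models]\label{sep}
Let $p\geq2$ and fix outer maps $g_1,\dots,g_p$.
\begin{enumerate}[(i)]
\item If all the $g_j$ are rich, then every separable model with these outer maps is identifiable among all monotone CDAGs. This remains true if the competing model may pair $Y_k$ with $X_{\sigma(k)}$ for any permutation $\sigma$; necessarily $\sigma$ is the identity.
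\item If some $g_k$ is not rich, then there are two equivalent separable models with these outer maps and different graphs.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $M'$ be equivalent to $M$, with pairing $\sigma$, so that $r'_x(y)=(r'_k(y,x_{\sigma(k)}))_{k\in V}$. Call $R\subseteq V$ \emph{closed} if it is ancestral in both graphs and $\sigma(R)=R$. The set $V$ is closed. Let $R$ be closed and non-empty, and let $j\in R$ have no $G$-child in $R$. We claim that $\sigma(j)=j$ and that $j$ has no $G'$-child in $R$.

Take $x,x'\in\X$ differing only in coordinate $j$. Let $D:\R^R\to\R^R$ apply $g_j(x'_j,\cdot)\circ g_j(x_j,\cdot)^{-1}$ to $y_j$ and fix the other coordinates. By separability and the choice of $j$,
\[
r^R_{x'}\circ D=r^R_x .
\]
Hence $D$ sends the law of $Y_R$ under $\PP_x$ to its law under $\PP_{x'}$. It follows that $r'^R_{x'}\circ D$ and $r'^R_x$ both send the first of these laws to the law of $\epsilon'_R$. Both maps are triangular for a topological order of $G'$, so they are equal by Lemma \ref{KR}. For $k\in R$ with $\sigma(k)\neq j$, this says that
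\[
r'_k(Dy,x_{\sigma(k)})=r'_k(y,x_{\sigma(k)}).
\]
Fix $y_{R\setminus\{j\}}$ and $x_{-j}$, and regard the right side as a function $\chi(y_j)$. Then $\chi(g_j(x'_j,z))=\chi(g_j(x_j,z))$ for all $z$, $x_j$ and $x'_j$. As $g_j$ is rich, $\chi$ is constant. So $r'_k$ is free of $y_j$ whenever $k\in R$ and $\sigma(k)\ne j$. Since $r'_j$ is strictly increasing in $y_j$, we must have $\sigma(j)=j$. The claim follows.

Consequently $R\setminus\{j\}$ is closed. Removing the vertices one at a time shows that $\sigma$ is the identity, and the reverse of the removal order is topological for both graphs. Lemma \ref{mech} now applies to every $j$.

(ii) Take $m_j(u,e)=e$ for all $j$, and $\epsilon\sim N(0,I)$. The graph is empty and $X_k$ is not rich. For any $j\neq k$, Lemma \ref{exchange} gives an equivalent model with the edge $k\to j$. Its construction leaves the outer maps unchanged.
\end{proof}

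The competitor in part (i) need not be separable, so the outer maps are not assumed known. By Lemma \ref{rich}(i), the theorem covers every monotone CDAG of the form
\[
Y_j=\ell_j\big(h_j(X_j)+m_j(Y_{\pa(j)},\epsilon_j)\big)
\]
in which no $h_j(\X_j)$ lies in an arithmetic progression. Three values with an irrational ratio of gaps suffice, and two values do not. The obstruction is a periodic function, so it disappears for many familiar mechanisms. Recall that a function is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. Rational functions and rectified linear networks are examples.

\begin{corollary}[Binary secondary variables]
Let $M$ be weakly faithful or separable, with every $f_k(\cdot,\xi,\cdot)$ semialgebraic. Suppose that each $\X_k$ contains $\xi,\xi'$ with $f_k(u,\xi,e)<f_k(u,\xi',e)$ for all $u,e$. Then $M$ is identifiable among monotone CDAGs with semialgebraic mechanisms.
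\end{corollary}
\begin{proof}
Lemma \ref{order} does not use richness. The proofs of Lemma \ref{mech} and Theorem \ref{sep}(i) apply it only to functions obtained from the two sets of mechanisms by composition, inversion and fixing arguments. These are semialgebraic, so it suffices to show that a semialgebraic invariant $\chi$ is constant. With $\tau$ as in the proof of Lemma \ref{rich}(ii), we have $\chi\circ\tau=\chi$ and $\tau(t)>t$ for all $t$. Every forward orbit therefore tends to $+\infty$. A semialgebraic function is monotone on some half-line $[t_0,\infty)$. Since $\chi$ is constant along the orbit of $t_0$, it is constant on this half-line, which every orbit enters.
\end{proof}

\subsection{Identifiability with unrestricted disturbances}

So far the hidden causes of $Y_j$ have acted through one scalar. Now consider systems
\begin{equation}\label{gen}
Y_j=g_j(X_j,Z_j),\qquad Z_j=m_j(Y_{-j},U),\qquad U\ci X .
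\end{equation}
The $g_j$ are outer maps as before and $U$ takes values in any measurable space. Each $m_j$ is continuous in $y$ and measurable in $U$, and for some unknown order it involves only coordinates of $y$ preceding $j$. We draw $i\to j$ when the law of $m_j(y_{-j},U)$ depends on $y_i$, that is, when $Y_i$ has a controlled direct effect on $Y_j$. As before, $\PP_x$ is weakly continuous in $x$ and is determined by the law of $(X,Y)$. The proof below integrates over $X$ against Lebesgue measure, an idea taken from the special regressor method of \citet{Lewbel}.

\begin{theorem}[Identifiability under full range]\label{free}
In (\ref{gen}), let $\X=\R^p$ and let each $g_j(\cdot,z)$ be a $C^1$ diffeomorphism of $\R$. Suppose that each $Y_j$ has support $\R$ under some $\PP_x$. Then every equivalent system of the form (\ref{gen}) has the same graph, and gives the same law to $g_j(\xi,m_j(y_{-j},U))$ for all $j$, $\xi$ and $y$.
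\end{theorem}
\begin{proof}
Fix $j$ and a point $x$ at which $Y_j$ has support $\R$. Replacing $x_j$ by $\xi$ does not alter $Z_j$. So $g_j(\xi,\cdot)\circ g_j(x_j,\cdot)^{-1}$ sends the old law of $Y_j$ to the new one, and the same holds with $g'_j$ in place of $g_j$. By Lemma \ref{KR} with $d=1$, the two maps agree. Hence $g'_j(\xi,z)=g_j(\xi,\kappa_j(z))$ for all $\xi$, where $\kappa_j=g_j(x_j,\cdot)^{-1}\circ g'_j(x_j,\cdot)$. Absorbing $\kappa_j$ into $m'_j$, we may assume that $g'_j=g_j$.

Now $Z$ is the same function of $(X,Y)$ in both systems. They therefore agree, for every measurable $\zeta\geq0$, on
\[
I(\zeta)=\int_{\R^p}\E_x\Big[\zeta(Y,Z)\prod_{j}|\partial_\xi g_j(x_j,Z_j)|\Big]\,dx ,
\]
where $\E_x$ denotes expectation under $\PP_x$. We evaluate $I(\zeta)$ in either system, labelling $V$ by that system's own order. By Tonelli's theorem we may first hold $U$ fixed. Then $Z_j$ is a function of $x_1,\dots,x_{j-1}$. Substituting $y_j=g_j(x_j,Z_j)$ in the iterated integral, for $j=p,\dots,1$, gives
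\[
I(\zeta)=\int_{\R^p}\E\,\zeta\big(y,m(y,U)\big)\,dy,\qquad m(y,U)=(m_j(y_{-j},U))_{j\in V}.
\]
This formula does not involve the order. Take $\zeta(y,z)=1_B(y)b(z)$, with $B$ a bounded Borel set and $b\ge0$ bounded and continuous. We find that $\E\,b(m(y,U))=\E\,b(m'(y,U'))$ for almost every $y$, and by continuity for every $y$. So $m(y,U)$ and $m'(y,U')$ have the same law for all $y$, which gives both conclusions.
\end{proof}

\subsection{Estimating confounded CDAGs from data}

We return to monotone CDAGs and suppose that $n$ independent copies of $(X,Y)$ are observed. Under confounding the likelihood no longer factorises over the nodes. We instead score a graph by how nearly its residuals can be made independent of $X$, following \citet{Brown} and \citet{Saengkyongam}. For a residual system $r$, let
\[
\Delta(r)=\big\|\,\E e^{\mathrm{i}a\cdot r_X(Y)+\mathrm{i}b\cdot X}-\E e^{\mathrm{i}a\cdot r_X(Y)}\,\E e^{\mathrm{i}b\cdot X}\big\| ,
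\]
where the norm is that of $L^2$ under the standard normal law of $(a,b)\in\R^{2p}$. Then $\Delta(r)=0$ exactly when $r_X(Y)\ci X$. Let $\Delta_n$ be the same quantity with sample averages in place of expectations.

Fix classes $\F_1\subseteq\F_2\subseteq\cdots$ of residual systems of monotone CDAGs, each compact under locally uniform convergence. For example, $\F_s$ may consist of the systems for which, on each ball of radius $t$ about the origin, all $f_j$ and $r_j$ have absolute value and Lipschitz constant at most $\exp\{s(1+t)^s\}$. Compactness then follows from the Arzel\`a--Ascoli theorem: limits of mutually inverse maps remain inverse, and a limit of systems with a fixed graph acquires no new edge.

For a DAG $H$ with $|H|$ edges, let $\F_s(H)$ be the closed subset of $\F_s$ whose graphs are contained in $H$. With $\inf\emptyset=\infty$, define
\[
Q_n(H,s)=\inf_{r\in\F_s(H)}\Delta_n(r)+n^{-1/4}(s+|H|),\qquad S(H)=\exp\Big\{-\inf_{s\ge1}Q_n(H,s)\Big\},
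\]
and let $\hat G_S$ maximise $S$. Exhausting the competing hypotheses by closed classes is an idea of \citet{Dembo}.

\begin{theorem}[Consistency]
Let $M$ be identifiable among all monotone CDAGs, as in Theorem \ref{main}(ii) or Theorem \ref{sep}(i). Suppose that its residual system lies in $\bigcup_s\F_s$. Then, almost surely, $\hat G_S=G$ for all large $n$.
\end{theorem}
\begin{proof}
Fix $r$. Each of the three sample averages in $\Delta_n(r)$ is a mean of independent unit vectors in a Hilbert space. The norm of its error has expectation at most $n^{-1/2}$, and changes by at most $2/n$ when one observation changes. The bounded differences inequality and the Borel--Cantelli lemma give
\begin{equation}\label{rate}
|\Delta_n(r)-\Delta(r)|=O\big(\sqrt{\log n/n}\big)\quad\text{almost surely.}
\end{equation}
Also $|\Delta(r)-\Delta(\tilde r)|\le2\,\E\min\{2,|r_X(Y)-\tilde r_X(Y)|\}$, and likewise for $\Delta_n$ with a sample average. In particular $\Delta$ is continuous. Given $\eta>0$, take a compact set of probability greater than $1-\eta$ and a finite $\eta$-net of $\F_s$ in the supremum norm on that set. Applying (\ref{rate}) to the net gives $\limsup_n\sup_{\F_s}|\Delta_n-\Delta|\le12\eta$. Thus, almost surely, $\Delta_n\to\Delta$ uniformly on each $\F_s$.

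If $\Delta(r')=0$, then $\epsilon'=r'_X(Y)$ is independent of $X$. It has full support because each $\PP_x$ does. So $r'$ defines an equivalent monotone CDAG, and its graph is $G$. Let $s_0$ be the least $s$ for which $\F_s$ contains a zero of $\Delta$. Applying (\ref{rate}) to that zero, we have eventually
\[
Q_n(G,s_0)\le n^{-1/4}(s_0+|G|+\tfrac12).
\]
Every pair $(H,s)$ with $s+|H|>s_0+|G|$ has a larger value, by the penalty alone.

Finitely many pairs with $H\neq G$ remain. For these, $\F_s(H)$ contains no zero of $\Delta$, since a zero would force $s\geq s_0$ and $G\subsetneq H$. By compactness and uniform convergence, their values $Q_n(H,s)$ stay bounded away from zero for large $n$. Hence eventually $S(H)<S(G)$ for every $H\neq G$.
\end{proof}

\section{Results}\label{results}

We examine the assumptions through exact examples. Let $q$ be the density of $N+B$, where $N$ is standard normal and $B$ is independent and uniform on $[0,1]$. It is positive and continuous. Since $\xi+N+B$ is uniform modulo one,
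\begin{equation}\label{sine}
\int q(t-\xi)\sin(2\pi t)\,dt=0\qquad\text{for all }\xi\in\R .
\end{equation}

\subsection{Unfaithful models}

\begin{example}[A confounded, unfaithful model that is identifiable]
Let $\X=\R^2$ and
\[
Y_1=X_1+\epsilon_1,\qquad Y_2=X_2+\sin(2\pi Y_1)+\epsilon_2 .
\]
Take $\epsilon_1=N+B$, where $(N,\epsilon_2)$ is bivariate normal with correlation $1/2$ and is independent of $B$. Then $Y_1$ modulo one is uniform and independent of $(X,\epsilon_2)$. So $X_1\ci Y_2\mid X_2$, and both partial and weak faithfulness fail. By (\ref{sine}), the completeness condition of \citet{Newey} fails too, so mean-based instrumental regression cannot detect the edge even if told its direction. Nevertheless, Theorem \ref{sep} identifies the edge and its mechanism.
\end{example}

\begin{example}[Weak faithfulness and separability cannot both be dropped]\label{both}
Let $\X=\R^2$ and let $\PP_x$ have density
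\[
q(y_1-x_1)\,q(y_2-x_2)\,\big\{1+\tfrac12\sin(2\pi y_1)\sin(2\pi y_2)\big\}.
\]
By (\ref{sine}), $Y_1$ has density $q(y_1-x_1)$, and the density of $Y_2$ given $Y_1$ is free of $x_1$. Remark \ref{embed} gives a monotone CDAG with graph $1\to2$. By symmetry there is an equivalent one with graph $2\to1$. Each conditional density is at most $\tfrac32q(y_j-x_j)$, so each conditional quantile stays within a bounded distance of $x_j$ and ranges over $\R$ as $x_j$ varies. All secondary variables are therefore uniformly rich in both models. Thus richness alone is insufficient, even without confounding.
\end{example}

\subsection{Multivariate disturbances}

\begin{example}[Scalar disturbances and full range cannot both be dropped]
Let $\X=\{0,1,\sqrt2\}^3$, $\epsilon\sim N(0,I)$ and
\[
Y_1=X_1+\epsilon_1,\qquad Y_2=3X_2+Y_1+\epsilon_2,\qquad Y_3=X_3+Y_1+Y_2+\epsilon_3 .
\]
This model is separable, weakly faithful and uniformly rich. The nine values of $x_1+3x_2$ are distinct, so some polynomial $\kappa$ satisfies $\kappa(x_1+3x_2)=x_1$ on $\X$. The last equation can then be replaced by
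\[
Y_3=X_3+Y_2+\kappa(Y_2-\epsilon_1-\epsilon_2)+\epsilon_1+\epsilon_3 .
\]
This gives an equivalent system of the form (\ref{gen}), with $U=\epsilon$, that lacks the edge $1\to3$.
\end{example}

\section{Conclusions}

The secondary variables of a CDAG can do more than orient edges. For the models studied here they also separate direct effects from hidden confounding, with no parametric assumption, and richness describes how much variation this takes. When they act separably, the conclusion holds for every choice of the remaining mechanisms and of the disturbance law, so faithfulness plays no part.

Three questions remain. (i) We retain the assumptions that $X$ is independent of the disturbances and that $X_j$ acts directly only on $Y_j$. It would be useful to combine our arguments with the tolerance of invalid instruments achieved by \citet{Zou25,Zou26}. (ii) Example \ref{both} shows that models which are neither weakly faithful nor separable can fail to be identifiable, but we have not characterised which of them do. (iii) Our consistency result is for fixed $p$ and requires a global optimisation over function classes. We have given no rate, efficient algorithm or empirical assessment.

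\end{document}
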